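\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\ken}{\operatorname{k}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Kendall's rolling problem for closed surfaces of arbitrary shape}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M$ be a smooth closed connected oriented Riemannian surface rolling on the plane, in the intrinsic sense, without slipping or twisting. Its Kendall number is the least number of straight rolls that suffices to join any two configurations. Hammersley proved that it is $3$ for the round sphere. We show that it is exactly $3$ for every metric on a surface of genus at least two, that it is $3$ or $4$ for every metric of positive curvature, and that it is at most $9$ for every metric on the sphere. On non-flat tori it is finite but can be arbitrarily large. Thus there is a bound independent of the metric if and only if the Euler characteristic is not zero.

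We also solve Kendall's original problem in all dimensions: for $n\geq 2$, the Kendall number of the round sphere $S^{n}$ rolling on $\R^{n}$ is $n+1$.
\end{abstract}

\section{Introduction}

A ball resting on a table has five degrees of freedom, and a straight roll without slipping or twisting depends on two parameters. David Kendall asked how many such rolls are needed to bring the ball from any configuration to any other. Hammersley \cite{H} proved that three are enough.

Informally, our question is what happens if the ball is replaced with an egg, or with a closed surface of any shape. Does the number of rolls grow as the shape becomes more complicated?

There are reasons to expect that it does. A convex surface can be so close to a regular tetrahedron that its holonomy is almost discrete, except for paths through four tiny regions. Also, a round ball recovers its orientation after a roll of length $2\pi$ in any direction, and this has no counterpart when the geodesic flow is chaotic.

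The following notion was introduced by Anarella and Salvai \cite{AS}, who computed it for two families of helicoidal motions of lines.

\begin{definition}
Given a family of curves in a manifold, its \textbf{Kendall number} is the least $N$ such that any two points are joined by a concatenation of at most $N$ curves of the family. It is infinite if there is no such $N$.
\end{definition}

Our main result, Theorem \ref{main}, concerns the straight rolls on the plane of a smooth closed connected oriented Riemannian surface. In genus at least two the Kendall number is $3$, whatever the metric. On the sphere it lies between $3$ and $9$ for every metric, and it is at most $4$ if the curvature is positive. On the torus there is no bound valid for all non-flat metrics. We do not determine the exact value for non-round spheres; in particular, we do not know whether the fourth roll is ever necessary. The statement and the proof are in Section \ref{surfaces}. In Section \ref{ball} we return to the round sphere and show that its Kendall number in dimension $n\geq2$ is $n+1$.

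Controllability of rolling is well understood for general surfaces \cite[Chapter 24]{AgS}, and on Euclidean space it is governed by holonomy \cite{CK}. These results give no bound on the number of straight rolls that is uniform in the metric. The solutions of Kendall's rolling problem that we know of concern the round two-sphere on a surface of constant curvature. Besides \cite{H}, there is a geometric proof of Hammersley's theorem by Biscolla, Llibre and Oliva \cite{BLO1}, and a bound of four rolls on a larger sphere, due to Frenkel and Garcia and reproved in \cite{BLO2}.

Since explicit formulas are not available, we use global properties of geodesics. In higher genus we rely on Morse's theory of minimal geodesics \cite{M}. The middle roll is found by minimizing the difference between a distance on the surface and a distance on the table, and the difficulty is to make the minimum exactly zero. In positive curvature we use Birkhoff's annulus \cite{B}: if four rolls did not suffice, the long geodesics issuing from a certain point would be almost perpendicular to every simple closed geodesic. For general spheres we apply Struwe's monotonicity trick \cite{St} to a capillarity functional; see \cite{Ch} for this combination in the case of surfaces, and \cite{Ko} for capillary geodesics in discs with strictly convex boundary. The device of adding full turns to a roll is classical for the round ball.

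\section{The Kendall number of a closed surface\label{surfaces}}

Let $M$ be a smooth closed connected oriented Riemannian surface, with unit tangent bundle $SM$. Its tangent planes are complex lines, and we identify the table with $\C$. Rolling is intrinsic, so no embedding of $M$ is involved.

\begin{definition}
A \textbf{configuration} is a pair $(y,w)\in\C\times SM$. The foot point of $w$ touches the table at $y$, and $w$ lies on the vector $1$. The \textbf{roll} by $z\in\C$ takes $(y,w)$ to $(y+z,w_{1})$, where $w_{1}$ is the parallel transport of $w$ along $t\mapsto\exp(tzw)$, $0\leq t\leq1$. We denote by $\ken(M)$ the Kendall number of the family of all rolls.
\end{definition}

The roll by $-z$ undoes the roll by $z$. Rigid motions of the table carry rolls to rolls, and so does the simultaneous reversal of the orientations of $M$ and $\C$. A sequence of rolls traces a polygonal path on the table and a broken geodesic on $M$, with the same side lengths and the same oriented angles.

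\begin{theorem}\label{main}
Let $M$ be a smooth closed connected oriented Riemannian surface.

\smallskip

\emph{a)} If $M$ has genus at least two, then $\ken(M)=3$.

\smallskip

\emph{b)} If $M$ has positive curvature, then $3\leq\ken(M)\leq4$.

\smallskip

\emph{c)} If $M$ is a sphere with any metric, then $3\leq\ken(M)\leq9$.

\smallskip

\emph{d)} If $M$ is a torus, then $\ken(M)$ is finite if and only if $M$ is not flat. Arbitrarily large finite values occur.
\end{theorem}

\begin{corollary}
The Kendall numbers of the non-flat smooth metrics on a closed connected oriented surface are bounded if and only if its Euler characteristic is not zero.
\end{corollary}

Throughout this section, $c=(y,w)$ and $c'=(y',w')$ are the configurations to be joined, and $p,p'$ are the foot points of $w,w'$. Geodesics have unit speed unless they are parametrized on $[0,1]$, and dots denote derivatives. We write
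\[
\sigma_{u}(t)=\exp(te^{iu}w)\qquad\text{and}\qquad\sigma'_{u}(t)=\exp(te^{iu}w').
\]

\subsection{Surfaces of genus at least two}

Let $X$ be the universal cover of $M$, with distance $d$ and deck group $\Gamma$. We lift $w$ and $w'$ to $X$ and keep their names. An auxiliary hyperbolic metric on $M$ provides a compactification $\overline{X}=X\cup\partial X$, and every orbit of $\Gamma$ in the circle $\partial X$ is dense. By a \textbf{segment}, a \textbf{ray} or a \textbf{line} we mean a minimizing geodesic for $d$. We use the following results of Morse \cite{M} (see also \cite[Subsections 2.1 and 4.1]{Sch}).

\smallskip

(M1) Segments, rays and lines have endpoints in $\overline{X}$ and are at uniformly bounded Hausdorff distance from the hyperbolic geodesics with the same endpoints. Endpoints pass to the limit. Every point of $X$ is joined by a ray to every point of $\partial X$.

\smallskip

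(M2) Let $\tau\in\Gamma$ be primitive, with attracting and repelling fixed points $\tau^{+}$ and $\tau^{-}$. There are $\tau$-invariant lines, called \textbf{axes}, and $\tau$ translates all of them by the same length $\ell$. Every ray $\rho$ ending at $\tau^{+}$ is asymptotic to an axis.

\smallskip

As both curves are minimizing, the last assertion implies that $\tau^{-n}\rho(n\ell+t)$ converges to a parametrization of that axis. We fix one such $\tau$.

\begin{lemma}\label{limit}
The functions $d(x,\tau^{m}z)-m\ell$ converge locally uniformly on $X\times X$ as $m\rightarrow\infty$.
\end{lemma}

\begin{proof}
They are uniformly Lipschitz and pointwise bounded, so we may fix $x$ and $z$. Take a subsequence $m_{j}$ that realizes the lower limit and for which segments from $x$ to $\tau^{m_{j}}z$ converge to a ray. This ray ends at $\tau^{+}$. Given $\eta>0$, by (M2) the segments pass within $\eta$ of a point $q$ of an axis when $j$ is large. Then, for all $i\geq0$,
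\[
d(x,\tau^{m_{j}+i}z)\leq d(x,q)+i\ell+d(q,\tau^{m_{j}}z)\leq d(x,\tau^{m_{j}}z)+i\ell+2\eta .
\]
Hence the upper limit equals the lower limit.
\end{proof}

A line separates $X$ into a left and a right side. We say that two geodesics are $\varepsilon$\textbf{-close} if their velocities at $t=0$ are at distance at most $\varepsilon$ in $SX$.

\begin{lemma}\label{gate}
There is $C>0$ with the following property. For each line $\gamma$ and each of its sides there is an open set $U\subset\overline{X}$, meeting $\partial X$, such that:

\smallskip

\emph{a)} Every $z\in U\cap X$ lies on that side, and $d(\gamma(t),z)\geq d(\gamma(0),z)+|t|-C$ for all $t$.

\smallskip

\emph{b)} Given $W>0$, there are $\varepsilon,R>0$ such that if $\zeta$ is a geodesic $\varepsilon$-close to $\gamma$, $|t|\leq W$, $z\in U\cap X$ and $d(\gamma(0),z)\geq R$, then every segment from $\zeta(t)$ to $z$ starts strictly towards the corresponding side of $\zeta$.
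\end{lemma}

\begin{proof}
a) Let $\gamma_{h}$ be the hyperbolic geodesic with the endpoints of $\gamma$, and let $o$ be its point nearest to $\gamma(0)$. Let $U$ be a small neighborhood of the endpoint of the hyperbolic perpendicular at $o$, on the given side. All hyperbolic segments from $\gamma_{h}$ to $U$ pass within a universal distance of $o$. By (M1), all segments from $\gamma$ to $U$ pass within a uniform distance $C/2$ of $\gamma(0)$, and this gives the inequality.

b) Let $R=2W+C+4$, and let $\varepsilon$ be so small that $d(\zeta(t),\gamma(t))\leq1$ for $|t|\leq W$. Suppose that a point $x$ of the segment is within $1$ of $\gamma$. By (a), $d(x,z)\geq d(\gamma(0),z)-C-1$, so $d(\zeta(t),x)\leq W+C+2$. Thus, from length $W+C+3$ on, the segment stays on the side of $z$, at distance greater than $1$ from $\gamma$.

If the assertion failed for a sequence $\varepsilon\rightarrow0$, the initial pieces of that length would subconverge to a segment from $\gamma$ to a point strictly on the given side, which does not start towards that side. It cannot be tangent to $\gamma$, so it would meet $\gamma$ a second time. This is impossible, since a line is the only minimizer between two of its points.
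\end{proof}

The next lemma shows that a long first roll can be moved appreciably on the surface while it hardly moves on the table.

\begin{lemma}\label{directions}
Given $u'\in\R$, there are $T_{k}\rightarrow\infty$ and directions $u_{k},u_{k}^{\ast}\rightarrow u$ such that $\sin(u'-u)\neq0$, each $\sigma_{u_{k}}$ is a ray, and
\[
T_{k}|u_{k}^{\ast}-u_{k}|\rightarrow0,\qquad d(\sigma_{u_{k}}(T_{k}),\sigma_{u_{k}^{\ast}}(T_{k}))\geq1 .
\]
\end{lemma}

\begin{proof}
Take a closed arc $I\subset\partial X$ that avoids the endpoints of $\sigma_{u'}$ and $\sigma_{u'+\pi}$, if these are rays. Join $p$ by rays to $k^{2}$ equally spaced points of $I$. Hyperbolic rays diverge exponentially, so by (M1) the points of our rays at time $T_{k}=k$ are at mutual distances at least $1$ for large $k$. Two of the initial directions differ by at most $2\pi/k^{2}$. Along a subsequence they converge to the direction $u$ of a ray ending in $I$, and hence $u\neq u'$ modulo $\pi$.
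\end{proof}

For $0<\alpha<\pi$ we put $W(\alpha)=(C+4)/(1-|\cos\alpha|)$.

\begin{lemma}\label{angle}
Let $(S+iJ)\dot{\gamma}$ be a nonzero Jacobi field along a line $\gamma$, where $S$ is a real constant and $J$ a real function. Let $\mathcal{A}\subset(0,\pi/2)$ accumulate at $0$. Then there are $\alpha\in\mathcal{A}$ and a closed interval of length $2W(\alpha)$ on which $S\cos\alpha-J\sin\alpha$ does not vanish.
\end{lemma}

\begin{proof}
We may suppose that $J\not\equiv0$. Then $J$ has at most one zero, since $\gamma$ has no conjugate points, and this settles the case $S=0$. Let $S\neq0$, and let $-\kappa^{2}$ be a lower bound for the curvature. Choose $\alpha_{1},\alpha_{2}\in\mathcal{A}$ with
\[
\cot\alpha_{2}>e^{2\kappa W(\alpha_{1})}\cot\alpha_{1}.
\]
If $J$ omits the value $S\cot\alpha_{2}$, we take $\alpha=\alpha_{2}$. Otherwise, let $J(t_{0})=S\cot\alpha_{2}$. On one of the half-lines bounded by $t_{0}$, say $t\geq t_{0}$, the function $J$ has no zero. There $q=\dot{J}/J$ satisfies $\dot{q}\leq\kappa^{2}-q^{2}$ and does not blow up, so $q\geq-\kappa$. Thus $|J(t)|\geq e^{-\kappa|t-t_{0}|}|J(t_{0})|>|S|\cot\alpha_{1}$ on an interval of length $2W(\alpha_{1})$, and we take $\alpha=\alpha_{1}$.
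\end{proof}

We also recall a consequence of the lower curvature bound. If $d(x,z)\geq1$ and $e$ is the initial velocity of any segment from $x$ to $z$, then
\begin{equation}
d(\exp_{x}V,z)\leq d(x,z)-\langle V,e\rangle+C_{1}|V|^{2}\qquad\text{for }|V|\leq\tfrac12,\label{variation}
\end{equation}
where $C_{1}$ depends only on $M$.

\begin{proposition}\label{three}
If $M$ has genus at least two, three rolls join $c$ to $c'$.
\end{proposition}

\begin{proof}
\emph{Step 1: the first and the last roll.} Choose $u'$ so that $\sigma'_{u'}$ is a ray ending at $\tau^{+}$. The geodesics $\zeta'_{n}(t)=\tau^{-n}\sigma'_{u'}(n\ell+t)$ converge to an axis $\gamma'$. Apply Lemma \ref{directions}. Reversing both orientations if necessary, we may suppose that $\Theta=u'-u\in(0,\pi)$. By cocompactness, after passing to a subsequence there are $g_{k}\in\Gamma$ such that, with
\[
\zeta_{k,v}(t)=g_{k}\sigma_{v}(T_{k}+t),
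\]
the geodesics $\zeta_{k,u_{k}}$ converge to a line $\gamma$.

Let $0<\varepsilon<1$ and let $k$ be large. Moving $v$ from $u_{k}$ to $u_{k}^{\ast}$, let $v_{k}$ be the first value for which $\dot{\zeta}_{k,v}(0)$ is at distance $\varepsilon$ from $\dot{\gamma}(0)$. Let $\zeta^{\varepsilon}$ be the limit of a subsequence of $\zeta_{k,v_{k}}$. Along a sequence $\varepsilon\rightarrow0$ we have, uniformly on compact intervals,
\begin{equation}
\zeta^{\varepsilon}(t)=\exp_{\gamma(t)}\big(\varepsilon(S+iJ(t))\dot{\gamma}(t)+o(\varepsilon)\big)\label{jacobi}
\end{equation}
for a nonzero Jacobi field. Here $S$ is constant because the geodesics have unit speed.

By Lemma \ref{angle}, there is $0<\alpha<\min(\pi/2,\pi-\Theta)$ such that $\alpha'=\pi-\Theta-\alpha$ has irrational cosine and
\[
\mu(t)=S\cos\alpha-J(t)\sin\alpha
\]
has no zero on an interval of length $2W(\alpha)$. Adding a constant to all $T_{k}$, we center this interval at $0$. The geodesics $\zeta_{k,v}$, for $v$ between $u_{k}$ and $v_{k}$, remain $O(\varepsilon)$-close to $\gamma$.

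\smallskip

\emph{Step 2: a minimization problem.} Let $U$ and $U'$ be given by Lemma \ref{gate} for the left side of $\gamma$ and the right side of $\gamma'$. Choose $h,h'\in\Gamma$ with $h\tau^{+}\in U$ and $h'^{-1}\tau^{-}\in U'$, and let $b_{m}=h\tau^{m}h'$. For a compact set $Z\subset X$, the sets $b_{m}Z$ and $b_{m}^{-1}Z$ converge to these two ideal points. For geodesics $\zeta,\zeta'$ we define, on the rectangle $|t|\leq W(\alpha)$, $|t'|\leq W(\alpha')$,
\[
f_{m}^{\zeta,\zeta'}(t,t')=d(\zeta(t),b_{m}\zeta'(t'))-m\ell-t\cos\alpha-t'\cos\alpha'.
\]
If $\zeta,\zeta'$ are close enough to $\gamma,\gamma'$ and $m$ is large, the following hold.

\smallskip

(i) A continuous function that differs from $f_{m}^{\zeta,\zeta'}$ by at most $1/2$ attains its minimum only in the interior of the rectangle.

(ii) Every segment from $\zeta(t)$ to $b_{m}\zeta'(t')$ leaves $\zeta$ towards the left and reaches $b_{m}\zeta'$ from the right.

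\smallskip

\noindent Indeed, by Lemma \ref{gate} (a) and the definition of $W$, the value of $f_{m}^{\zeta,\zeta'}$ at $(\pm W(\alpha),t')$ exceeds its value at $(0,t')$ by at least $2$, and likewise in the other variable. Assertion (ii) is Lemma \ref{gate} (b), applied at both ends.

By Lemma \ref{limit}, $F(\zeta)=\lim_{m}\min f_{m}^{\zeta,\gamma'}$ exists. We claim that $F(\zeta^{\varepsilon})\neq F(\gamma)$ for small $\varepsilon$ in our sequence. At a minimum point of $f_{m}^{\zeta,\gamma'}$, (i) and (\ref{variation}) give $\langle e,\dot{\zeta}\rangle=-\cos\alpha$ for the initial velocity $e$ of the connecting segment. By (ii),
\[
e=(-\cos\alpha+i\sin\alpha)\dot{\zeta}.
\]
Let $\mu_{0}>0$ be the minimum of $|\mu|$ on $|t|\leq W(\alpha)$. If $\mu<0$ there, we evaluate $f_{m}^{\zeta^{\varepsilon},\gamma'}$ at a minimum point of $f_{m}^{\gamma,\gamma'}$. Then (\ref{variation}) and (\ref{jacobi}), whose errors do not depend on $m$, yield $F(\zeta^{\varepsilon})\leq F(\gamma)-\varepsilon\mu_{0}+o(\varepsilon)$. If $\mu>0$, we exchange the roles of $\zeta^{\varepsilon}$ and $\gamma$ and obtain $F(\gamma)\leq F(\zeta^{\varepsilon})-\varepsilon\mu_{0}+o(\varepsilon)$. The claim follows.

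We fix such a small $\varepsilon$, the corresponding subsequence of indices $k$, and a number $F_{\ast}$ strictly between $F(\gamma)$ and $F(\zeta^{\varepsilon})$.

\smallskip

\emph{Step 3: adjusting the lengths.} On the table, consider the points
\[
P_{k,v}(t)=y+(T_{k}+t)e^{iv}\qquad\text{and}\qquad P'_{n}(t')=y'+(n\ell+t')e^{iu'}.
\]
If $n\ell/T_{k}\rightarrow\sin\alpha/\sin\alpha'$, the angles of the triangle with vertices $y$, $P_{k,u_{k}}(0)$, $P'_{n}(0)$ tend to $\Theta,\alpha,\alpha'$. Adding a fixed integer $j$ to $n$ then changes $|P_{k,u_{k}}(0)-P'_{n}(0)|$ by $j\ell\cos\alpha'+o(1)$. Since $\cos\alpha'$ is irrational, finitely many such changes are as dense as we wish modulo $\ell$. Hence there are integers $n_{k},m_{k}\rightarrow\infty$ with
\[
n_{k}\ell/T_{k}\rightarrow\sin\alpha/\sin\alpha'\qquad\text{and}\qquad|P_{k,u_{k}}(0)-P'_{n_{k}}(0)|-m_{k}\ell\rightarrow F_{\ast}.
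\]
For $v$ between $u_{k}$ and $v_{k}$, let
\[
G_{k,v}(t,t')=d(\zeta_{k,v}(t),b_{m_{k}}\zeta'_{n_{k}}(t'))-|P_{k,v}(t)-P'_{n_{k}}(t')|.
\]
As $T_{k}|v-u_{k}|\rightarrow0$, we have, uniformly in $v$ and on the rectangle,
\[
G_{k,v}=f_{m_{k}}^{\zeta_{k,v},\zeta'_{n_{k}}}-F_{\ast}+o(1).
\]
Therefore $\min G_{k,u_{k}}\rightarrow F(\gamma)-F_{\ast}$ and $\min G_{k,v_{k}}\rightarrow F(\zeta^{\varepsilon})-F_{\ast}$. These limits have opposite signs, and $\min G_{k,v}$ is continuous in $v$. So for large $k$ there is $v$ with $\min G_{k,v}=0$.

By (i), the minimum is attained at an interior point $(t,t')$. A segment from $\zeta_{k,v}(t)$ to $b_{m_{k}}\zeta'_{n_{k}}(t')$ has the same length as the straight segment from $P=P_{k,v}(t)$ to $P'=P'_{n_{k}}(t')$. By (\ref{variation}) and minimality, at each end the two segments make angles with the same cosine with the adjacent sides. By (ii) these angles also have the same sign, because $PP'$ leaves the direction $e^{iv}$ towards the left and reaches the direction $e^{iu'}$ from the right.

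Consequently, rolling along $y,P,P',y'$ with initial vector $g_{k}w$ follows $\zeta_{k,v}$, then the segment, and then $b_{m_{k}}\zeta'_{n_{k}}$ backwards. The final vector is $b_{m_{k}}\tau^{-n_{k}}w'$. Projecting to $M$ completes the proof.
\end{proof}

\subsection{Rolling along a closed geodesic}

Let now $M$ have any genus, and let $\gamma:\R\rightarrow M$ be a closed geodesic of length $\ell$. A \textbf{configuration on }$\gamma$ is a configuration $(y,w)$ together with a number $s$ such that $w$ is based at $\gamma(s)$. Its \textbf{coordinates} $\varphi\in\R/2\pi\Z$ and $b\in\C/\ell\Z$ are defined by
\[
\dot{\gamma}(s)=e^{i\varphi}w\qquad\text{and}\qquad b=ye^{-i\varphi}-s .
\]
The roll by $te^{i\varphi}$ follows $\gamma$ and preserves them. Conversely, two configurations on $\gamma$ with the same coordinates are joined by one such roll.

We call an angle $\rho$ $N$\textbf{-regular} if there is a continuous family, indexed by the angles $\rho'$ near $\rho$, of sequences of $N$ rolls that begin and end on $\gamma$ and increase $\varphi$ by $\rho'$. We refer to these sequences as \textbf{turns}. Composing with a rigid motion of the table, a turn can be performed from any configuration on $\gamma$ with the right value of $s$ modulo $\ell$.

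\begin{lemma}\label{rods}
If almost every angle is $N$-regular, then $\ken(M)\leq3N+6$.
\end{lemma}

\begin{proof}
One roll takes $c$ to a configuration on $\gamma$, with angle $\varphi_{0}$, and one roll takes $c'$ to another, with angle $\varphi_{3}$. There is a nonempty open set of pairs $(\varphi_{1},\varphi_{2})$ for which the three differences $\varphi_{j}-\varphi_{j-1}$ are regular and $e^{i\varphi_{1}},e^{i\varphi_{2}},e^{i\varphi_{3}}$ are pairwise independent over $\R$. At such a pair,
\[
E(\varphi_{1},\varphi_{2})=k_{1}e^{i\varphi_{1}}+k_{2}e^{i\varphi_{2}}+k_{3}e^{i\varphi_{3}}
\]
vanishes for some nonzero real numbers $k_{j}$, and $E$ is a local diffeomorphism there. By the implicit function theorem we can move the pair slightly so that the $k_{j}$ are rational, and then take them to be integers.

Starting at $c$, roll to $\gamma$. Perform the three turns, each preceded by a roll along $\gamma$ to its starting point. Roll along $\gamma$ once more, and undo the roll from $c'$. These $3N+6$ rolls end at $(\Psi(\varphi_{1},\varphi_{2}),w')$, where $\Psi$ is continuous near our pair. Adding $qk_{j}$ laps of $\gamma$ after the $j$-th turn replaces $\Psi$ with $\Psi+q\ell E$. As $q\rightarrow\infty$, the map $E+(\Psi-y')/q\ell$ tends to $E$ uniformly near the pair, so by Brouwer's theorem it has a zero.
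\end{proof}

\subsection{The case of positive curvature}

Suppose that $M$ has positive curvature, and let $\gamma$ be a simple closed geodesic of length $\ell$. By a theorem of Birkhoff (\cite{B}; see \cite[Subsection 2.1]{ABHS}), every geodesic with a different image crosses $\gamma$ infinitely often in both time directions, and the time between consecutive crossings lies between two positive constants. The vectors crossing $\gamma$ towards a given side form an annulus, and passing to the next crossing is a diffeomorphism between the two annuli.

Let $D$ be one of the closed discs bounded by $\gamma$. For a unit vector $\xi$ based in $D$, let $t\geq0$ be the first time at which its geodesic is at a point $\gamma(s)$ and does not point strictly into $D$. Let $\alpha(\xi)$ be the angle from its velocity to $\dot{\gamma}(s)$, taken in $[0,\pi]$ for one disc and in $[-\pi,0]$ for the other, and let
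\[
\beta(\xi)=te^{-i\alpha(\xi)}-s\in\C/\ell\Z .
\]
If $\xi=e^{i\theta}w$, the roll by $te^{i\theta}$ takes $(y,w)$ to a configuration on $\gamma$ with coordinates
\begin{equation}
\varphi=\theta+\alpha(\xi)\qquad\text{and}\qquad b=ye^{-i\varphi}+\beta(\xi).\label{exit}
\end{equation}
The functions $\alpha$ and $\beta$ are continuous on the compact set of all such $\xi$. Away from $\pm\dot{\gamma}$ this follows from transversality. If $\xi$ is near $\pm\dot{\gamma}(s_{0})$, then, since $t$ is bounded, $s$ is near $s_{0}\pm t$ and $e^{-i\alpha}$ is near $\pm1$. So $\beta(\xi)$ is near $-s_{0}$, as required.

We shall use one long roll from $c$, a short roll to $\gamma$, a roll along $\gamma$, and a last roll to $c'$. The first and the last will vary in families.

A \textbf{first family} is a continuous family of rolls by $r(a)e^{iu(a)}$, with $a$ in an interval and $r>0$, which start at $c$ and end in a fixed disc $D$. Let $\xi(a)$ be the final velocity, let $\tilde{\beta}(a,x)\in\C$ be a continuous lift of $\beta(e^{ix}\xi(a))$ for $|x|\leq3\pi$, and put $s(a)=-\re\tilde{\beta}(a,0)$. By the uniform continuity of $\beta$,
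\begin{equation}
|\tilde{\beta}(a,x)+s(a)|\leq B,\label{lift}
\end{equation}
where $B$ depends only on $M$ and $\gamma$.

A \textbf{last family} is a continuous map $v\mapsto(\varphi'(v),b'(v))$ from $\R$ to $\R\times\C$, with $|\varphi'(v)-v|\leq\pi$ and $\im b'$ bounded, whose values represent the coordinates of configurations on $\gamma$ that are one roll away from $c'$. For $j=0,1$ we set
\[
\Delta_{j}(a,v)=(-1)^{j}r(a)-s(a)-\re b'(v).
\]

\begin{lemma}\label{phase}
Suppose that four rolls do not join $c$ to $c'$. Then there is a constant $C_{0}$, independent of the families, and for each last family there is a number $R$, with the following property. Given a first family with $r\geq R$, two parameters $a_{0},a_{1}$ and $j\in\{0,1\}$, there are $v_{0},v_{1}$ with
\[
|v_{i}-u(a_{i})|\leq3\pi\qquad\text{and}\qquad|\Delta_{j}(a_{1},v_{1})-\Delta_{j}(a_{0},v_{0})|\leq C_{0}.
\]
If $a$ ranges over $\R$ and $u(a)=a$, one may instead prescribe $v_{0},v_{1}$ and find $a_{0},a_{1}$.
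\end{lemma}

\begin{proof}
After the first roll, we roll to $\gamma$ in the direction $u(a)+x$. By (\ref{exit}), we reach the coordinates
\[
\varphi=u+x+\alpha(e^{ix}\xi(a)),\qquad b=re^{i(u-\varphi)}+ye^{-i\varphi}+\tilde{\beta}(a,x).
\]
Write $v=u(a)+x'$, with $|x|,|x'|\leq3\pi$. The function $h=\im(ye^{-i\varphi}+\tilde{\beta}-b'(v))$ satisfies $|h|\leq H$, where $H$ does not depend on the first family. Let $R=1+H^{2}$ and
\[
\psi=u+j\pi+(-1)^{j}\arcsin(h/r).
\]
Then $\varphi-\psi$ has the sign of $x$ when $x=\pm3\pi$, and $\varphi'(v)-\psi$ has the sign of $x'$ when $x'=\pm3\pi$. Under such sign conditions, the parametric form of Brouwer's theorem \cite{Br} gives a connected set $Z$ of triples $(a,x,x')$, meeting both $a=a_{0}$ and $a=a_{1}$, on which both functions vanish. If $u(a)=a$, the same holds with $v$ as the parameter and $a=v-x'$.

On $Z$ we have $\varphi=\varphi'$ and $\im(b-b')=h-r\sin(\varphi-u)=0$. If $\re(b-b')$ belonged to $\ell\Z$ at some point of $Z$, a roll along $\gamma$ would complete a path of four rolls from $c$ to $c'$. So $\re(b-b')$ varies by at most $\ell$ on $Z$. Finally, $r\cos(u-\varphi)=(-1)^{j}\sqrt{r^{2}-h^{2}}$, and by (\ref{lift}), $|\re(b-b')-\Delta_{j}|\leq1+|y|+B$ on $Z$.
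\end{proof}

If $p\notin\gamma$, let $r_{n}(u)$ be the time of the $n$-th crossing of $\sigma_{u}$ with $\gamma$. Let $\gamma(s_{n}(u))$ be the crossing point, with $s_{n}:\R\rightarrow\R$ continuous, and let $\alpha_{n}(u)\in(-\pi,\pi)$ be the angle from $\dot{\sigma}_{u}$ to $\dot{\gamma}$. These functions are smooth, $r_{n}$ and $\alpha_{n}$ are periodic, and $r_{n}\rightarrow\infty$ uniformly.

The loop of velocities at the first crossing is homotopic, over the disc containing $p$, both to the circle $S_{p}M$ and to the loop of outer normals at $\gamma(s_{1}(u))$. Comparing rotation numbers in a trivialization over the disc, we see that $s_{1}$ has degree $\pm1$. That is, $s_{1}(u)-\lambda u$ is periodic for some $\lambda=\pm\ell/2\pi$. We define $r'_{m},s'_{m},\alpha'_{m},\lambda'$ for $p'$ in the same way.

\begin{lemma}\label{perpendicular}
If four rolls do not join $c$ to $c'$, then $p,p'\notin\gamma$ and $\cos\alpha'_{m}\rightarrow0$ uniformly as $m\rightarrow\infty$.
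\end{lemma}

\begin{proof}
Suppose that $p\in\gamma$. Formula (\ref{exit}), for a closed disc containing $p'$, provides a last family. As a first family we take the rolls along $\gamma$ of length $a\geq R$. Then $u$ is constant, so $v$ stays in a compact interval, and $\Delta_{1}=-2a+O(1)$. This contradicts Lemma \ref{phase}. By symmetry, $p'\notin\gamma$ as well.

Now we use the first families
\[
u(a)=a,\qquad r(a)=\tfrac12(r_{n-1}(a)+r_{n}(a)),
\]
for which $r=r_{n}+O(1)$ and, with a suitable lift, $s=s_{n}+O(1)$. We use the last families
\[
\varphi'(v)=v+\alpha'_{m}(v),\qquad b'=y'e^{-i\varphi'}+r'_{m}e^{-i\alpha'_{m}}-s'_{m}.
\]
We say that a sequence of functions on $\R$ is \textbf{tame} if their oscillations are bounded by a single constant for all large indices.

Take first $m=1$, so that $\re b'(v)=-\lambda'v+O(1)$. By Lemma \ref{phase}, both sequences $\pm r_{n}(u)-s_{n}(u)+\lambda'u$ are tame. Hence $r_{n}$ and $s_{n}(u)-\lambda'u$ are tame. Exchanging $c$ and $c'$, so are $r'_{m}$ and $s'_{m}(v)-\lambda v$.

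Next take $m$ large and $n$ much larger, and apply the last assertion of Lemma \ref{phase}. Together with the four tame sequences just found, it shows that
\[
(\lambda-\lambda')v-r'_{m}(v)\cos\alpha'_{m}(v)
\]
is tame. The second term is periodic, so $\lambda=\lambda'$ and $r'_{m}\cos\alpha'_{m}$ is tame. Since $r'_{m}$ is tame and tends to infinity, the oscillation of $\cos\alpha'_{m}$ tends to zero.

It remains to see that its values are near zero. Consider the closed curve $L_{m}=(s'_{m},\cos\alpha'_{m})$ in the annulus $\R/\ell\Z\times(-1,1)$, with coordinates $(s,x)$. For large $m$ it has degree $\pm1$. The first variation formula gives
\[
\oint_{L_{m}}x\,ds=\oint dr'_{m}=0 .
\]
For a point off $L_{m}$, let $N_{m}$ be the intersection number of $L_{m}$ with a path from that point to the upper end of the annulus. The curve $L_{1}$ is immersed, because a nontrivial Jacobi field cannot vanish together with its derivative. Hence $N_{1}$ is bounded. Since $L_{m}$ is the image of $L_{1}$ under a diffeomorphism of the annulus, $|N_{m}|\leq N=\sup|N_{1}|+1$ for all $m$. If $x_{0}$ and $x_{1}$ are the minimum and the maximum of $\cos\alpha'_{m}$, we obtain
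\[
\ell|x_{0}|=\Big|\oint_{L_{m}}(x-x_{0})\,ds\Big|=\Big|\iint_{x_{0}<x<x_{1}}N_{m}\,ds\,dx\Big|\leq N\ell(x_{1}-x_{0}),
\]
which tends to zero.
\end{proof}

\begin{proposition}\label{four}
If $M$ has positive curvature, four rolls join $c$ to $c'$.
\end{proposition}

\begin{proof}
By the theorem of Lusternik and Schnirelmann (see \cite{G}), every smooth Riemannian two-sphere has three simple closed geodesics. Let $\gamma_{1},\gamma_{2}$ be two of them. By Birkhoff's theorem they cross transversally at some point $o$.

Suppose that four rolls do not suffice. For large $m$, the map $s'_{m}$ associated with $\gamma_{1}$ has degree $\pm1$, so some geodesic from $p'$ makes its $m$-th crossing with $\gamma_{1}$ at $o$. The time of this crossing tends to infinity with $m$, and so does the number of earlier crossings with $\gamma_{2}$. By Lemma \ref{perpendicular}, applied to both closed geodesics, the velocities at $o$ subconverge to a unit vector perpendicular to $\gamma_{1}$ and to $\gamma_{2}$. This is impossible.
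\end{proof}

\subsection{The spherical case without curvature assumptions}

Now geodesics may be trapped on one side of a simple closed geodesic, so we find turns by a variational argument.

\begin{proposition}\label{chords}
Let $\gamma$ be a simple closed geodesic of a smooth Riemannian two-sphere. Then almost every angle is $1$-regular.
\end{proposition}

\begin{proof}
Let $D$ be the disc on the left of $\gamma$. We claim that for almost every $\lambda>1$ there is a geodesic chord of $D$ whose unit velocity has inner product $1/\lambda$ with $\dot{\gamma}$ at both ends. Rolling along it increases $\varphi$ by $2\arccos(1/\lambda)$, and rolling backwards gives the opposite angle. So the claim implies that almost every angle is attained by a chord. The chords form a two-dimensional manifold on which the increment of $\varphi$ is smooth, and the proposition then follows from Sard's theorem.

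To prove the claim, attach a flat half-cylinder to $D$. We obtain a complete plane $\widehat{D}$ with a $C^{1,1}$ metric, in which a geodesic that leaves $D$ never returns. Let $\mathcal{H}$ be the Hilbert manifold of triples $(x,s,s')$, where $x:[0,1]\rightarrow\widehat{D}$ is an $H^{1}$ curve from $\gamma(s)$ to $\gamma(s')$, modulo the simultaneous translation of $s$ and $s'$ by $\ell$. It is connected, since $\widehat{D}$ is simply connected. Put
\[
L=\Big(\int_{0}^{1}|\dot{x}|^{2}\Big)^{1/2}\qquad\text{and}\qquad A_{\lambda}=\lambda L-(s'-s).
\]
For small $\delta>0$, the set $\{L\leq\delta\}$ is the disjoint union of closed sets $V_{j}$, $j\in\Z$, with $|s'-s-j\ell|\leq L$ on $V_{j}$. Thus
\begin{equation}
-j\ell+(\lambda-1)L\leq A_{\lambda}\leq-j\ell+(\lambda+1)L\qquad\text{on }V_{j}.\label{well}
\end{equation}

Let $m(\lambda)$ be the infimum of $\max A_{\lambda}$ over the paths in $\mathcal{H}$ from a constant curve in $V_{0}$ to a constant curve in $V_{1}$. Any such path that meets $V_{j}$ contains a point of $V_{j}$ with $L=\delta$. Hence $m(\lambda)\geq(\lambda-1)\delta>0$, while $A_{\lambda}\leq0$ at the two ends. The function $m$ is nondecreasing, so it is differentiable at almost every $\lambda$. We fix such a $\lambda$.

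For small $\eta>0$, take a path on which $A_{\lambda+\eta}\leq m(\lambda+\eta)+\eta$. On it, $A_{\lambda}\leq m(\lambda)+O(\eta)$. At its points with $A_{\lambda}\geq m(\lambda)-\eta$ we have
\[
L=(A_{\lambda+\eta}-A_{\lambda})/\eta\leq\dot{m}(\lambda)+3 .
\]
At these points we also have $L\geq\delta_{1}=(\lambda-1)\delta/(2\lambda+2)$. Otherwise, by (\ref{well}), the point of the path in the same $V_{j}$ with $L=\delta$ would have $A_{\lambda}\geq m(\lambda)-\eta+(\lambda-1)\delta/2$, which is impossible for small $\eta$.

It follows that there is a sequence in $\mathcal{H}$ with
\[
A_{\lambda}\rightarrow m(\lambda),\qquad dA_{\lambda}\rightarrow0,\qquad\delta_{1}/2\leq L\leq\dot{m}(\lambda)+4 .
\]
Indeed, otherwise a pseudo-gradient flow would lower the points just considered by an amount independent of $\eta$, and would push the whole path below $m(\lambda)$. Along the sequence, $s'-s$ is bounded. By the usual Palais--Smale property of the energy, a subsequence converges to a critical point with $L>0$. This is a geodesic with $\lambda\langle\dot{x},\dot{\gamma}\rangle=L=|\dot{x}|$ at both ends. It cannot leave $D$, so it is the desired chord.
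\end{proof}

\subsection{Tori and the proof of the main result}

\begin{example}\label{thin}
Let $M_{R}$ be the torus of revolution with metric $dx_{1}^{2}+(R+\cos x_{1})^{2}dx_{2}^{2}$, where $R>1$. Then $\ken(M_{R})\rightarrow\infty$ as $R\rightarrow\infty$.
\end{example}

To see this, let $\theta$ be the angle between a geodesic and the parallels. By Clairaut's relation, $(R+\cos x_{1})\cos\theta$ is constant, so $\cos\theta$ varies by at most $2/(R-1)$. Being continuous, $\theta$ varies by $O(R^{-1/2})$ along the whole geodesic. The same holds for the angle between a parallel vector field and the parallels. Therefore, taking $w$ to $-w$ requires at least a constant multiple of $\sqrt{R}$ rolls.

\medskip

\begin{proof}[Proof of Theorem \ref{main}]
The configurations reached from $c$ with two rolls form the image of a smooth map from $\R^{4}$ to a five-dimensional manifold. Hence $\ken(M)\geq3$. Assertions (a) and (b) now follow from Propositions \ref{three} and \ref{four}. Assertion (c) follows from the existence of a simple closed geodesic, Proposition \ref{chords} and Lemma \ref{rods}.

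A flat torus has a parallel unit vector field, and rolls preserve its angle with $w$. So its Kendall number is infinite. On a non-flat torus, take any closed geodesic $\gamma$ and a point $q$ where the curvature is not zero. Roll from $\gamma$ to $q$, then around a small geodesic triangle with a vertex at $q$, and then back to $\gamma$. By the Gauss--Bonnet theorem, $\varphi$ changes by the total curvature of the triangle, with a sign that depends on the sense of the circuit. Using nested triangles, we see that all small angles are $5$-regular. Concatenating turns, every angle is $N$-regular for a fixed $N$, and Lemma \ref{rods} shows that $\ken(M)$ is finite. Example \ref{thin} completes the proof of (d).
\end{proof}

\section{Kendall's problem for the round sphere in higher dimensions\label{ball}}

Write $\R^{n+1}=\R e_{0}\oplus\R^{n}$. The configurations of the unit sphere $S^{n}$ resting on $\R^{n}$ form the group $\R^{n}\times SO(n+1)$. The \textbf{roll} by $z\in\R^{n}$ is right multiplication by $(z,T(z))$, where $T(z)$ rotates $e_{0}$ towards $z$ through the angle $|z|$ and fixes the vectors orthogonal to both.

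\begin{theorem}\label{round}
For $n\geq2$, the Kendall number of the round sphere $S^{n}$ rolling on $\R^{n}$ is $n+1$.
\end{theorem}

The case $n=2$ is Hammersley's theorem, which we do not use. We denote by $r_{m}$ the reflection in the hyperplane orthogonal to $m$, and put $r=r_{e_{0}}$. If $m=\cos\theta\,e_{0}+\sin\theta\,u$, with $u$ a unit vector of $\R^{n}$, then $r_{m}r=T(2\theta u)$ and $rr_{m}=T(-2\theta u)$. So a factorization $gr^{N}=r_{m_{1}}\cdots r_{m_{N}}$ expresses
\begin{equation}
g=(r_{m_{1}}r)(rr_{m_{2}})(r_{m_{3}}r)\cdots\label{factor}
\end{equation}
as the rotation produced by $N$ rolls, along the corresponding directions $\pm u_{j}$.

We recall a classical description of such factorizations (see \cite{W}). If $h$ is orthogonal and $0\neq m\in\operatorname{im}(h-1)$, then $\operatorname{im}(r_{m}h-1)$ is a complement of $\R m$ in $\operatorname{im}(h-1)$. Thus $h$ is a product of $\operatorname{rank}(h-1)$ reflections. Moreover, suppose that $h-1$ is invertible on $\R^{n+1}$. Then each complete flag $V_{1}\subset\dots\subset V_{n+1}$ determines exactly one factorization $h=r_{m_{1}}\cdots r_{m_{n+1}}$ in which $m_{1},\dots,m_{j}$ span $V_{j}$, namely the one given by
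\[
\R m_{j+1}=V_{j+1}\cap\operatorname{im}(r_{m_{j}}\cdots r_{m_{1}}h-1).
\]
All factorizations into $n+1$ reflections arise in this way, and the lines $\R m_{j}$ depend smoothly and rationally on the flag. We denote by $\mathcal{F}_{h}$ the manifold of these factorizations. Where no $m_{j}$ equals $\pm e_{0}$, the directions $u_{j}$ can be chosen locally as smooth functions.

\begin{lemma}\label{closing}
Let $n\geq2$ and $h\in O(n+1)$, with $h-1$ invertible. Then there are integers $k_{1},\dots,k_{n+1}$ and a point of $\mathcal{F}_{h}$, with all $m_{j}\neq\pm e_{0}$, at which the $\R^{n}$-valued function $\sum k_{j}u_{j}$ vanishes and is a submersion.
\end{lemma}

\begin{proof}
Write $e_{0}=\sum c_{j}m_{j}$ and put $\kappa_{j}=c_{j}\sin\theta_{j}$, so that $\sum\kappa_{j}u_{j}=0$. It suffices to find a point where the map $[\kappa]=[\kappa_{1}:\dots:\kappa_{n+1}]$ to $\R P^{n}$ is a submersion. Indeed, $[\kappa]$ is then rational at a nearby point. Since $\sum\kappa_{j}\,du_{j}=-\sum u_{j}\,d\kappa_{j}$ and the $u_{j}$ span $\R^{n}$, an integral representative $k$ of this value has the required properties.

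Take a flag with $e_{0}\in V_{3}$. Then $\kappa_{j}=0$ and $m_{j}\neq\pm e_{0}$ for $j\geq4$. Tilting $V_{3}$ away from $e_{0}$ changes $c_{4},\dots,c_{n+1}$, and hence $\kappa_{4},\dots,\kappa_{n+1}$, arbitrarily to first order. On the other hand, these numbers remain zero if we only change the factorization of $h_{3}=r_{m_{1}}r_{m_{2}}r_{m_{3}}$ within $V_{3}$. So it is enough to show that $[\kappa_{1}:\kappa_{2}:\kappa_{3}]$ is a submersion at some factorization of $h_{3}$.

The vectors $u_{1},u_{2},u_{3}$ lie in the plane $V_{3}\cap\R^{n}$. Let $A$ and $B$ be the oriented angles from $u_{1}$ to $u_{2}$ and from $u_{2}$ to $u_{3}$. Where the three vectors are pairwise independent, $[\kappa_{1}:\kappa_{2}:\kappa_{3}]$ gives the signed side lengths of a triangle with these directions, so it is a locally invertible function of $(A,B)$.

Now $(\tan A,\tan B)$ is a rational map from the irreducible variety of flags of $V_{3}$ to $P^{1}\times P^{1}$. We can let $m_{1}$ tend to $e_{0}$ from any direction, while $m_{2}$ and $m_{3}$ tend to fixed vectors independent of $e_{0}$. Hence the closure of the image contains a line $P^{1}\times\{b\}$. Doing the same with $m_{3}$, by factoring $h_{3}^{-1}$, it also contains a line $\{a\}\times P^{1}$. The Zariski closure of the image is irreducible, so it has dimension two. Therefore the map has rank two at a generic real flag.
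\end{proof}

\begin{proof}[Proof of Theorem \ref{round}]
By homogeneity we may start at $(0,1)$. Choose $g\in SO(n+1)$ equal to $-1$ on $\R^{n}$. If $n$ rolls reached $(0,g)$, their vectors would add up to zero, so they would span a proper subspace of $\R^{n}$. Then $g$ would fix its orthogonal complement in $\R^{n}$, a contradiction. Thus the Kendall number is at least $n+1$.

Let now $(y,g)$ be arbitrary and let $h=gr^{n+1}$. Since $\det h=(-1)^{n+1}$, the rank of $h-1$ has the parity of $n+1$. If it is at most $n-1$, then $h=gr^{n-1}$ is a product of $n-1$ reflections, and by (\ref{factor}) we obtain $g$ with $n-1$ rolls. The remaining translation is a sum of two vectors with lengths in $2\pi\Z$, so two more rolls suffice.

Otherwise $h-1$ is invertible. Near the point given by Lemma \ref{closing}, (\ref{factor}) provides rolls $z_{j}\in\R u_{j}$ that depend continuously on the factorization and produce $g$. For every integer $q$, the rolls $z_{j}+2\pi qk_{j}u_{j}$ also produce $g$. They end at $y$ exactly when
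\[
\sum k_{j}u_{j}+\frac{1}{2\pi q}\Big(\sum z_{j}-y\Big)=0 .
\]
On a suitable small $n$-dimensional disc in $\mathcal{F}_{h}$, the first term is a diffeomorphism onto a neighborhood of zero. By Brouwer's theorem, the equation has a solution for large $q$.
\end{proof}

\end{document}
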